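# A Dimension-Free Pathwise Diffusion Approximation for Temporal-Difference Learning under Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear temporal-difference (TD) learning with constant stepsize $\alpha$ has recently been modeled by a stochastic differential equation (SDE) built from the long-run covariance of the Markovian noise. Existing guarantees for such models have constants that depend on the dimension or the conditioning of the features. We prove that neither dependence is needed. An entire trajectory of unprojected TD(0) can be coupled with one path of the SDE so that, at every time, their value predictions differ by $O\big(\alpha\tau(1-\gamma)^{-1}\log^{5/2}(1/\alpha)\big)$ in root mean square, where $\tau$ is the mixing time. The fluctuations being tracked have order $\sqrt\alpha$. The constant depends only on the size of the TD error at the fixed point and on the initial distance to it. The order in $\alpha$ is optimal up to the logarithm. As a consequence, the SDE determines the last-iterate learning curve and the error floor for arbitrarily many, arbitrarily ill-conditioned features.

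## 1. Introduction and related work

TD learning estimates the value of a policy from a single trajectory (Sutton, 1988). With linear features, its average behavior follows the ODE
$$\dot\vartheta_t=b-A\vartheta_t \tag{1}$$
(Tsitsiklis and Van Roy, 1997). To describe the fluctuations around this path, Forzo et al. (2026) adapt the stochastic modified equations of Li et al. (2017) and propose
$$d\Theta_t=(b-A\Theta_t)\,dt+\sqrt\alpha\,B(\Theta_t)\,dW_t,\qquad B(\theta)B(\theta)^\top=\Gamma(\theta). \tag{2}$$
Here $\Gamma$ is the long-run covariance of the TD noise and $B$ is affine. Their guarantee is a weak error of order $\alpha$, on a bounded time interval, with a problem-dependent constant.

Two questions remain. First, how closely can a run of TD follow a path of (2)? A weak bound of order $\alpha$ cannot say, since the ODE satisfies one too. Second, does the model remain valid when the features are numerous and nearly collinear? Forzo et al. suggest that their framework could yield *curvature-free* results, meaning results independent of the smallest eigenvalue of the feature covariance, but leave this open.

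The closest results fall into two groups. Wasserstein bounds compare one iterate, or the stationary law, with a Gaussian (Wang et al., 2026; Kong and Srikant, 2026). Their order in the stepsize is now sharp (Zhang and Xie, 2026a,b; Seo, 2026), but the constants depend on the problem. Curvature-free analyses avoid the dependence on conditioning, but give upper bounds on the error of averaged iterates (Bhandari et al., 2018; Lee and Orabona, 2026; Kobeissi and Berthier, 2026). They do not identify the law of the algorithm.

Pathwise couplings go back to Komlós et al. (1975), with extensions to Markov chains (Merlevède and Rio, 2015) and to growing dimension (Mies and Steland, 2023). In general they must pay for the dimension: a sum of independent vectors of norm at most one in $\mathbb R^d$ can be at Wasserstein distance of order $\sqrt d$ from its Gaussian counterpart (Zhai, 2018).

**Contributions.** We show that TD escapes this cost when errors are measured on value predictions. One coupling keeps TD within $\widetilde O(\alpha)$ of the SDE at every time, with no dependence on the dimension, the number of states, the curvature or the rank of $\Gamma$. To our knowledge this is new even for least-squares SGD with i.i.d. samples. The proof combines a curvature-free linearization of TD with a Gaussian coupling whose error is small in every direction at once. We deduce a two-sided formula for the learning curve and give lower bounds.

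## 2. Assumptions and problem setting

**Assumptions.** **(A1)** The state chain $(S_k)$ has finitely many states, an irreducible aperiodic transition matrix $P$, and stationary law $\mu$. **(A2)** Rewards are bounded, and the features $\phi(s)\in\mathbb R^d$ have Euclidean norm $|\phi(s)|\le1$. The matrices $A$ and $\Gamma$ may be singular.

**Markov reward process.** Given the states, the rewards are independent, and the law of $R_{k+1}$ depends only on $(S_k,S_{k+1})$. Let $Z_k=(S_k,S_{k+1},R_{k+1})$, with stationary law $\nu$. For a discount $\gamma\in[0,1)$, put
$$\tau=\min\{m\ge1:\max_s\|P^m(s,\cdot)-\mu\|_{\rm TV}\le\tfrac14\},\quad H=\frac1{1-\gamma},\quad \eta=\alpha\tau H,\quad \Lambda=\log\frac1\alpha .$$

**Temporal difference learning.** For $z=(s,s',r)$, let $\phi(z)=\phi(s)$, $\psi(z)=\phi(s)-\gamma\phi(s')$ and $\delta_\theta(z)=r-\psi(z)^\top\theta$. From a deterministic $\theta_0$, TD(0) iterates
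$$\theta_{k+1}=\theta_k+\alpha\,\phi(S_k)\,\delta_{\theta_k}(Z_k). \tag{3}$$
Equations (1) and (2) also start at $\theta_0$, with $A=\nu(\phi\psi^\top)$ and $b=\nu(r\phi)$. The noise and its long-run covariance are
$$g_\theta=\phi\,\delta_\theta-(b-A\theta),\qquad \Gamma(\theta)=\lim_n \tfrac1n\operatorname{Cov}\textstyle\sum_{k<n}g_\theta(Z_k).$$
We use the factor $B$ of Forzo et al., which lists the coordinates of the Poisson martingale increment of $g_\theta$ in an orthonormal basis. By Parseval's identity, $B(\theta)B(\theta')^\top$ is the long-run cross-covariance of $g_\theta$ and $g_{\theta'}$.

**Error measure.** The equation $A\theta^\star=b$ always has a solution (Appendix B). Fix one and set
$$K=\operatorname*{ess\,sup}_z|\delta_{\theta^\star}(z)|+|\theta_0-\theta^\star| .$$
We measure errors in the usual value norm
$$\|x\|^2=\sum_s\mu(s)\,|\phi(s)^\top x|^2=x^\top\Sigma_\phi x,\qquad \Sigma_\phi=\mu(\phi\phi^\top).$$
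For a random vector $X$, write $\|X\|_2^2=\mathbb E\|X\|^2$ and $|X|_2^2=\mathbb E|X|^2$. **All constants $c,C$, and those hidden in $\lesssim$, are universal.**

## 3. From a TD trajectory to an SDE path

We seek a joint law of $(\theta_k)$ and $(\Theta_t)$ under which $\sup_k\|\theta_k-\Theta_{k\alpha}\|_2$ is much smaller than $\sqrt\alpha$.

**Main challenges.** Without curvature there is no uniform rate at which old errors are forgotten. Markovian sampling creates a bias (Huo et al., 2022) that may be large in parameter space and feeds back into the noise. Finally, general Gaussian couplings deteriorate with the dimension and the horizon.

**Approach.** We first replace TD by a linear filter of its noise. Along an eigenvector of $\Sigma_\phi$ with eigenvalue $\lambda$, only noise frequencies between $\alpha^2\lambda$ and $\lambda$ matter at our accuracy. This band has logarithmic width $2\Lambda$, however small $\lambda$ is. We couple all the bands simultaneously, at the same cost in each direction. The value norm then weights the directions by their eigenvalues, which sum to at most one.

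| Work | Object controlled | Curvature-free |
|---|---|---|
| Forzo et al. (2026) | smooth test functions, bounded time | no |
| Zhang and Xie (2026a,b); Seo (2026) | law of one iterate or average | no |
| Lee and Orabona (2026); Kobeissi and Berthier (2026) | size of the averaged error | yes |
| This work | whole trajectory, all times | yes |

*Table 1. Types of guarantee available for TD and related recursions.*

**Linearization.** Let $T=I-\alpha A$. Following the perturbation expansion of Aguech et al. (2000), define
$$\bar\theta_k=\theta^\star+T^k(\theta_0-\theta^\star),\qquad J_k=\alpha\sum_{j<k}T^{k-1-j}g_{\bar\theta_j}(Z_j).$$

**Proposition 3.1 (Curvature-free linearization).** *Assume (A1)–(A2), $\eta\le c$ and $S_0\sim\mu$. Then $\sup_k\|\theta_k-\bar\theta_k-J_k\|_2\le CK\eta\Lambda$.*

The proof is in Appendix C.

**A coupling for all directions.** The next statement bounds the whole second-moment matrix of the coupling error.

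**Proposition 3.2 (Gaussian coupling in the semidefinite order).** *Let $\omega_0,\dots,\omega_n$ be independent. Let $X=\sum_{i=1}^nf_i(\omega_{i-1},\omega_i)$, where the summands are centered vectors of norm at most $\beta$ in a finite-dimensional Euclidean space, and let $V=\operatorname{Cov}X$. For every $L\ge1$, $X$ can be coupled with $X^{\rm g}\sim N(0,V)$ so that*
$$\mathbb E\,(X-X^{\rm g})(X-X^{\rm g})^\top\preceq C\,(\beta^2L\,I+e^{-L}V).$$

Appendix D proves this by the martingale-embedding method of Eldan et al. (2020), who bound the trace of this matrix for i.i.d. sums.

**The pathwise SDE model.** Let
$$\Theta^{\rm g}_t=\vartheta_t+\sqrt\alpha\int_0^te^{-A(t-u)}B(\vartheta_u)\,dW_u$$
be the Gaussian process obtained by evaluating the diffusion coefficient along the ODE.

**Theorem 3.3 (TD–SDE strong approximation).** *There are universal constants $c,C>0$ with the following property. Assume (A1)–(A2) and $\alpha\tau\le c(1-\gamma)$. For any law of $S_0$, the recursion (3) and the SDE (2) can be constructed on one probability space so that*
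$$\sup_{k\ge0}\ \big(\mathbb E\|\theta_k-\Theta_{k\alpha}\|^2\big)^{1/2}\ \le\ C\,K\,\frac{\alpha\tau}{1-\gamma}\,\log^{5/2}\frac1\alpha . \tag{4}$$
*The same bound holds with $\Theta^{\rm g}$ in place of $\Theta$.*

The proof is in Appendix E. Since one coupling serves all times, (4) also holds for every deterministic convex combination of iterates, including Polyak–Ruppert averages. Tabular and kernel features are both covered.

### 3.1 Consequences: learning curves and optimality

Define
$$\mathsf r_t^2=\|\vartheta_t-\theta^\star\|^2+\alpha\int_0^t\operatorname{tr}\big(\Sigma_\phi\,e^{-A(t-u)}\Gamma(\vartheta_u)e^{-A^\top(t-u)}\big)\,du .$$
Let $P_\phi$ solve $A^\top P_\phi+P_\phi A=\Sigma_\phi$ on the span of the features.

**Corollary 3.4 (Learning curve and error floor).** *Under the assumptions of Theorem 3.3,*
$$\sup_k\big|\,\|\theta_k-\theta^\star\|_2-\mathsf r_{k\alpha}\big|\le CK\eta\Lambda^{5/2},\qquad \mathsf r_t^2\le\frac{3H^2|\theta_0-\theta^\star|^2}{t}+CK^2\eta .$$
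*Moreover, $\mathsf r_t^2\to\mathsf r_\infty^2=\alpha\operatorname{tr}(P_\phi\Gamma(\theta^\star))$. If the reward has variance at least $\sigma^2$ on every transition, then $\mathsf r_\infty^2\ge\alpha\sigma^2\operatorname{tr}(\Sigma_\phi)/4$.*

The first display gives a curvature-free bound for the last iterate of unprojected TD, with a stepsize condition that does not involve the horizon. For unit-norm features and noisy rewards, the corollary identifies the error floor with relative error $\widetilde O(\sqrt\alpha\,\tau HK/\sigma)$, in any dimension.

**Proposition 3.5 (Lower bounds).** *Let $\alpha\le1$. The following hold for every coupling, on instances with $K=1$.*

1. *For every $\gamma$ and $d\ge2$, there is a tabular instance with $\tau\le2$ and*
$$\limsup_k\|\theta_k-\Theta_{k\alpha}\|_2\ge\tfrac12\alpha H,\qquad \limsup_k|\theta_k-\Theta_{k\alpha}|_2\ge\tfrac12\alpha H\sqrt d .$$
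2. *There are instances with $d=1$, $\gamma=0$ and arbitrarily large $\tau$ for which $\limsup_k\|\theta_k-\Theta_{k\alpha}\|_2\ge c\,\alpha\tau$ whenever $\alpha\tau\le1$.*

Thus none of the exponents of $\alpha$, $\tau$ and $H$ in (4) can be lowered, and no dimension-free bound holds in the parameter norm. Both results are proved in Appendix F.

## 4. Scope and conclusion

The SDE (2) tracks the value predictions of TD to nearly the square of the fluctuation scale $\sqrt\alpha$. Up to the scale $K$ and logarithms, its accuracy is controlled by the single number $\alpha\tau/(1-\gamma)$. Feature maps and policies can therefore be compared through $A$ and $\Gamma$ without taking the stepsize small relative to the dimension or the condition number.

**Limitations and extensions.** We do not claim that the power of the logarithm, or the joint dependence $\tau H$, is optimal. The coupling is not causal: the Brownian path may depend on future samples. The supremum in (4) is outside the expectation. As in other curvature-free analyses, the bound involves $|\theta_0-\theta^\star|$. Off-policy sampling and unbounded rewards are not covered.

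## Impact statement

This work is theoretical and uses no data or deployed system.

## A. Notation and appendix roadmap

| Symbol | Meaning |
|---|---|
| $e_0,\ \delta_\star,\ g_j$ | $\theta_0-\theta^\star,\ \delta_{\theta^\star},\ g_{\bar\theta_j}$ |
| $G_{j,k}$ | $(I-\alpha\phi\psi^\top(Z_{k-1}))\cdots(I-\alpha\phi\psi^\top(Z_j))$, with $G_{k,k}=I$ and $G_k=G_{0,k}$ |
| $h^-,\ h^+$ | $h(s)$ and $h(s')$, viewed as functions of $z=(s,s',r)$ |
| $\mathcal Ef(s')$ | $\mathbb E[f(Z_0)\mid S_1=s']$ at stationarity |
| $[q]$ | the centered field $\phi q-\nu(\phi q)$, for scalar $q(z)$ |
| $\hat x(w)$ | the generating function $\sum_kx_kw^k$ |

The norms $|\cdot|_2$ and $\|\cdot\|_2$ also apply to functions of $s$ or $z$, under $\mu$ or $\nu$, and all norms extend to complex vectors. The chain is stationary unless stated otherwise, and $\mathbb E_s$ denotes a start at $s$. Except in the proof of Proposition 3.5, $\eta$ is below a small universal constant.

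Appendix B collects basic estimates. Appendices C and D prove Propositions 3.1 and 3.2. Appendix E proves Theorem 3.3, and Appendix F proves the results of Section 3.1.

## B. Preliminaries

Stationarity and Cauchy–Schwarz give
$$\operatorname{Re}x^*Ax\ge\|x\|^2/H,\qquad |\psi^\top x|_2\le2\|x\|,\qquad |x^*\nu(\phi q)|\le\|x\|\,|q|_2 . \tag{5}$$
Also $\|x\|\le|x|$ and $\operatorname{tr}\Sigma_\phi\le1$. Hence $|y^*Ax|\le2\|x\|\|y\|$ and $|Ax|\le2\|x\|$.

By (5), $A$ is invertible on the span of the features, which contains $b$. So $\theta^\star$ exists. Components orthogonal to that span never move and affect no prediction. We may therefore assume $\Sigma_\phi\succ0$.

**Lemma B.1 (Mixing).** *For a stationary Markov chain $(U_j)$ with mixing time $\tau'$, the $l$-step kernel has norm at most $2\cdot2^{-\lfloor l/\tau'\rfloor/2}$ on centered $L^2$ functions. Consequently, for centered Hilbert-valued $f_j$,*
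$$\mathbb E\Big|\sum_jf_j(U_j)\Big|^2\lesssim\tau'\sum_j\mathbb E|f_j(U_j)|^2. \tag{6}$$

*Proof.* Let $Q$ be the kernel and $\pi$ its stationary law. The total variation distance after $l$ steps is at most $\varrho=2^{-\lfloor l/\tau'\rfloor}$. Cauchy–Schwarz gives $|(Q^l-\pi)f|^2\le2\varrho\,(Q^l+\pi)|f|^2$. Integrate against $\pi$ for the first claim, and sum the covariances for the second. ∎

The chain $(Z_k)$ has mixing time at most $\tau+1$. Thus (6) yields
$$|B(\theta)^\top v|^2\lesssim\tau\,\nu\big[(v^\top\phi)^2\delta_\theta^2\big],\qquad |(B(\theta)-B(\theta'))^\top v|^2\lesssim\tau\,\nu\big[(v^\top\phi)^2(\psi^\top(\theta-\theta'))^2\big]. \tag{7}$$

We will also couple two copies of the chain with different initial laws, using a maximal coupling every $\tau$ steps. They agree from a stopping time $\kappa$ on, where $\mathbb P(\kappa>j\tau)\le2^{-j}$. Put $\ell=2((1+2\alpha)^\kappa-1)$. Since $\alpha\tau$ is small,
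$$\mathbb E\,\ell^2\lesssim\alpha^2\tau^2,\qquad \mathbb E\,(1+\kappa)\ell^2\lesssim\alpha^2\tau^3 . \tag{8}$$

**Lemma B.2 (Energy estimates).** *The matrices $T$ and $e^{-At}$ are Euclidean contractions. For $|v|\le1$ and $D_t=(e^{-At}-T^{\lfloor t/\alpha\rfloor})v$,*
$$\sum_n\|T^nv\|^2\le\frac H\alpha,\quad \int_0^\infty\!\|e^{-At}v\|^2dt\le\frac H2,\quad \sup_t|D_t|\lesssim\alpha H,\quad \int_0^\infty\!\|D_t\|^2dt\lesssim\alpha^2H^3 .$$
*The same holds with $A^\top$ in place of $A$.*

*Proof.* By (5), for $\alpha H\le1/4$,
$$|Tx|^2\le|x|^2-\frac\alpha H\|x\|^2 . \tag{9}$$
Summing (9), and integrating its continuous analogue, gives the first two bounds.

Let $y_t$ interpolate the points $(n\alpha,T^nv)$ linearly, and let $\rho_t=y_t-T^{\lfloor t/\alpha\rfloor}v$. Then $|\rho_t|\le2\alpha\|T^{\lfloor t/\alpha\rfloor}v\|$, so $\int|\rho_t|^2dt\le4\alpha^2H$. The difference $x_t=y_t-e^{-At}v$ solves $\dot x=-Ax+A\rho$. Therefore $\frac d{dt}|x|^2\le-\|x\|^2/H+4H|\rho|^2$. Integrate, and use $D=\rho-x$. ∎

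The next two lemmas replace exponential forgetting. They adapt the contour argument for Ritt operators (Nagy and Zemánek, 1999). Let
$$\Omega=\{w\in\mathbb C:|w|<1+\alpha|1-w|\}.$$
This set contains the closed unit disc except for the point $1$, and $|w|\le1+3\alpha$ on it.

**Lemma B.3 (Resolvent).** *For $w\in\Omega$, the inverse $\mathcal R_w=(I-wT)^{-1}$ exists, and*
$$\|\alpha\mathcal R_w\nu(\phi q)\|\lesssim H|q|_2,\qquad \|\mathcal R_wv\|\lesssim\frac{H\|v\|}{|1-w|},\qquad \|\mathcal R_wv\|\lesssim\frac{H|v|}{(\alpha|1-w|)^{1/2}} . \tag{10}$$
*If $u$ is a unit eigenvector of $\Sigma_\phi$ with eigenvalue $\lambda$, then*
$$\|\alpha\mathcal R_wu\|^2\lesssim H^2\min\{\alpha^2\lambda/|1-w|^2,\ 1/\lambda\}. \tag{11}$$

*Proof.* Suppose $(I-wT)x=\alpha\nu(\phi q)$. If $|w|\le1/2$, then $|x|\le2\alpha|q|_2$. Otherwise put $p=1/w$, so that $px=Tx+\alpha p\,\nu(\phi q)$. Squaring this identity and using (5) and (9) gives
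$$\frac\alpha H\|x\|^2\le(1-|p|^2)|x|^2+C\alpha\|x\||q|_2+C\alpha^2|q|_2^2 .$$
Pairing the same identity with $x$ gives $|1-p||x|^2\lesssim\alpha(\|x\|^2+\|x\||q|_2)$. On $\Omega$ we have $1-|p|^2\le4\alpha|1-p|$. Since $\alpha H$ is small, these inequalities imply $\|x\|\lesssim H|q|_2$. The case $q=0$ proves invertibility.

The second bound follows from $(1-w)\mathcal R_wv=v-w\alpha\mathcal R_w\nu(\phi\psi^\top v)$. Any $v$ equals $\nu(\phi q)$ with $q=\phi^\top\Sigma_\phi^{-1}v$ and $|q|_2^2=v^*\Sigma_\phi^{-1}v$, so the first two bounds give (11). For the third bound, split $v$ spectrally at the eigenvalue $|1-w|/\alpha$. Apply the first bound to the upper part and the second to the lower part. ∎

**Lemma B.4 (From generating functions to coefficients).** *Let $\hat x$ be Hilbert-valued and analytic on $\Omega$, with $|\hat x(w)|\le|1-w|^{-p}$. Let $L_{j_0},\dots,L_k$ be linear maps into Hilbert spaces such that $\sum_j|L_jy|^2\le|y|^2$ for all $y$. Then*
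$$\Big(\sum_{j=j_0}^k|L_jx_j|^2\Big)^{1/2}\lesssim\begin{cases}\log\dfrac{k+1}{\alpha(j_0+1)},&p=1,\\[2mm] (\alpha(j_0+1))^{-1/2},&p=1/2.\end{cases}$$
*In particular, $|x_k|\lesssim\Lambda$ if $p=1$, and $|x_k|\lesssim(\alpha(k+1))^{-1/2}$ if $p=1/2$.*

*Proof.* Use the contour $w(t)=\exp\big(\frac{\alpha|t|}4-\frac1{k+1}+\mathrm it\big)$, $|t|\le\pi$. A point on or inside it with argument $t$ and modulus at least one satisfies $|w|<1+\alpha|t|/2$ and $|1-w|\ge2|t|/\pi$. Hence the contour and its interior lie in $\Omega$.

On the contour, $|1-w|\gtrsim|t|+1/(k+1)$, and $|w|^{-j-1}\lesssim e^{-\alpha(j_0+1)|t|/4}$ for $j_0\le j\le k$. By Cauchy's formula and Minkowski's inequality, the left side is at most
$$C\int_0^\pi e^{-\alpha(j_0+1)t/4}\Big(t+\frac1{k+1}\Big)^{-p}dt,$$
which satisfies the stated bounds. ∎

## C. Proof of the linearization

### C.1 An exact reverse-martingale representation

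We center the iterate at its conditional mean given the current state. This produces reverse martingale differences, as in the method of Gordin (1969). Starting from $y_0\equiv e_0$, define the deterministic functions
$$q_k=\delta_\star-\psi^\top y_k^-,\qquad y_{k+1}=\mathcal E(y_k^-+\alpha\phi q_k),\qquad \zeta_k=y_k^-+\alpha\phi q_k-y_{k+1}^+ .$$
Then $\mathcal E\zeta_k=0$. For a sequence $f$ of vector fields, write
$$\mathcal G_kf=\sum_{j<k}G_{j+1,k}f_j(Z_j),\qquad \mathcal T_kf=\sum_{j<k}T^{k-1-j}f_j(Z_j).$$
Induction in (3) gives
$$\theta_k-\theta^\star=y_k(S_k)+\mathcal G_k\zeta . \tag{12}$$

If $\mathcal Ef_j=0$ for all $j$, the Markov property gives $\mathbb E[f_j(Z_j)\mid Z_{j+1},Z_{j+2},\dots]=0$. In that case the summands within each of $\mathcal G_kf$, $\mathcal T_kf$ and $(\mathcal G_k-\mathcal T_k)f$ are **orthogonal**. We use this repeatedly.

The functions above are linear in $(e_0,\delta_\star)$. We may therefore treat separately the *homogeneous part* $(e_0,0)$, for which (12) represents $G_ke_0$, and the *forced part* $(0,\delta_\star)$.

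### C.2 Estimates on the conditional mean

Let $P^*$ be the adjoint of $P$ in $L^2(\mu)$, so that $\mathcal Eh^-=P^*h$. For centered $f$ and $w\in\Omega\cup\{1\}$, define
$$\mathcal N_wf=\sum_{l\ge0}(wP^*)^l\mathcal Ef,\qquad \Xi_wf=f+w(\mathcal N_wf)^--(\mathcal N_wf)^+ .$$

**Lemma C.1.** *We have $\mathcal E\Xi_w=0$. As operators for $|\cdot|_2$, the maps $\mathcal N_w$, $\Xi_w$ and $\Xi_w-\Xi_1$ have norms at most $C\tau$, $C\sqrt\tau$ and $C\sqrt\tau\min\{1,\tau|1-w|\}$, respectively.*

*Proof.* The first bound follows from Lemma B.1. The function $h=\mathcal N_wf$ is the unique centered solution of $h=\mathcal E(f+wh^-)$. Hence $\mathcal E\Xi_wf=0$, and by Pythagoras
$$|\Xi_wf|_2^2=|f+wh^-|_2^2-|h|_2^2\lesssim|f|_2^2+|f|_2|h|_2+\alpha|h|_2^2\lesssim\tau|f|_2^2 .$$
Uniqueness also gives $\Xi_wf=\Xi_1(f+(w-1)h^-)$, which proves the last bound. ∎

Put $q_k^0=\delta_{\bar\theta_k}$, so that $|q^0_k|\le2K$ and $g_k=[q_k^0]$. Define
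$$\xi_k=\Xi_1g_k,\qquad Y_k=\alpha\mathcal T_k\xi .$$
The variables $\xi_j(Z_j)$ are centered and uncorrelated. The field $\xi_j$ differs from $g_j$ by a telescoping term, so $\operatorname{Cov}\xi_j(Z_j)=\Gamma(\bar\theta_j)$.

**Lemma C.2.** *We can write $\zeta=\alpha\xi+\zeta'+\zeta''$ with $\mathcal E\zeta'_k=\mathcal E\zeta''_k=0$. The generating functions extend analytically to $\Omega$, where*
$$\|\hat y-\mathcal R_we_0\|_2\lesssim\eta|\hat q^0|_2,\qquad |\hat\zeta|_2\lesssim\alpha\sqrt\tau\,|\hat q^0|_2,\qquad |\hat\zeta'|_2\lesssim\eta\alpha\sqrt\tau\,|\hat q^0|_2 . \tag{13}$$
*Moreover, $\sum_k|\zeta_k''|_2^2\lesssim(\alpha\tau K)^2$. For the homogeneous part with $|e_0|\le1$,*
$$\sum_k\|y_k-T^ke_0\|_2^2\lesssim\frac{\eta^2H}\alpha,\qquad \sum_k|\zeta_k|_2^2\lesssim\eta,\qquad \sup_k|y_k-T^ke_0|_2\lesssim\eta . \tag{14}$$

*Proof.* Write $y_k=\bar y_k+h_k$, with $\bar y_k$ constant and $\mu(h_k)=0$. Since $\nu(\phi\delta_\star)=0$,
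$$\bar y_{k+1}=T\bar y_k-\alpha\nu(\phi\psi^\top h_k^-),\qquad h_{k+1}=P^*h_k+\alpha\mathcal E[q_k],\qquad h_0=0 . \tag{15}$$
For small $|w|$, this gives
$$\hat h=\alpha w\mathcal N_w[\hat q],\qquad \hat y-\mathcal R_we_0=\hat h-\alpha w\mathcal R_w\nu(\phi\psi^\top\hat h^-),$$
$$\hat q=\hat q^0-\psi^\top(\hat y-\mathcal R_we_0)^-,\qquad \hat\zeta=\alpha\Xi_w[\hat q].$$
Thus $\hat q=\hat q^0+\mathcal K_w\hat q$, where $\mathcal K_w$ is analytic on $\Omega$. By (5), (10) and Lemma C.1, its norm is at most $C\eta\le1/2$. The Neumann series extends $\hat q$ to $\Omega$, with $|\hat q-\hat q^0|_2\lesssim\eta|\hat q^0|_2$. Setting
$$\hat\zeta'=\alpha\Xi_w[\hat q-\hat q^0],\qquad \hat\zeta''=\alpha(\Xi_w-\Xi_1)[\hat q^0]$$
proves the decomposition and (13).

Next, $(1-w)\hat q^0=\delta_{\theta_0}+\alpha w\psi^\top A\mathcal R_we_0$. Apply Parseval's identity on circles of radius increasing to one. Lemmas B.2 and C.1 give
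$$\sum_k|\zeta''_k|_2^2\lesssim\alpha^2K^2\int_0^\pi\min\{\tau^3,\tau t^{-2}\}\,dt+\alpha^4\tau^3\frac H\alpha K^2\lesssim(\alpha\tau K)^2 .$$

For the homogeneous part, $\sum_k|q_k^0|_2^2\le4H/\alpha$. Parseval gives the first two bounds in (14), and also $\sum_k|h_k|_2^2\lesssim\alpha\tau^2H$. For a unit vector $u$, (15) and Cauchy–Schwarz then yield
$$|u^\top(\bar y_k-T^ke_0)|\le2\alpha\sum_{j<k}\|(T^\top)^{k-1-j}u\|\,|h_j|_2\lesssim\eta .$$
Finally, $|h_k|_2\lesssim\alpha\tau\max_{j<k}|q_j|_2\lesssim\alpha\tau(1+\max_{j<k}|h_j|_2)$. Induction gives $|h_k|_2\lesssim\alpha\tau$, which completes (14). ∎

### C.3 Random matrix products

**Lemma C.3.** *For every state $s$, every $|v|\le1$ and every $n$,*
$$\sum_k\mathbb E_s\|G_kv\|^2\lesssim\frac H\alpha,\qquad \mathbb E_s\|G_nv\|^2\lesssim\min\Big\{1,\frac{\alpha^{-4}}{n+1}\Big\}, \tag{16}$$
$$\sum_k\mathbb E_s\|(G_k-T^k)v\|^2\lesssim\frac{\eta H}\alpha,\qquad \mathbb E_s\|(G_n-T^n)v\|^2\lesssim\eta . \tag{17}$$

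*Proof.* Restrict all times to a finite range $n\le N$. Let $a_1,a_2,a_3<\infty$ be the suprema over $s$ and $v$ of
$$\sum_n\mathbb E_s\|G_nv\|^2,\qquad \max_n\mathbb E_s\|G_nv\|^2,\qquad \max_n\,(n+1)\mathbb E_s\|G_nv\|^2 .$$

*Step 1: changing the initial state.* Couple the chain started at $s$ with a stationary copy, and let $\Delta_n$ be the difference of the two vectors $G_nv$. Then $|\Delta_n|\le\ell$ for $n\le\kappa$, and $\Delta_n=G_{\kappa,n}\Delta_\kappa$ afterwards. By (8) and the Markov property at $\kappa$,
$$\sum_n\|\Delta_n\|_2^2\lesssim\alpha^2\tau^2(\tau+a_1),\qquad \|\Delta_n\|_2^2\lesssim\alpha^2\tau^2(1+a_2).$$
Writing $n+1=(n-\kappa+1)+\kappa$ likewise gives
$$(n+1)\|\Delta_n\|_2^2\lesssim\alpha^2\tau^2(a_3+\tau+\tau a_2).$$

*Step 2: the stationary chain.* Here $G_nv=y_n(S_n)+\mathcal G_n\zeta$, for the homogeneous part with $e_0=v$. Orthogonality, conditioning on $Z_j$ and (14) give
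$$\sum_n\|\mathcal G_n\zeta\|_2^2\lesssim\eta a_1,\qquad \|\mathcal G_n\zeta\|_2^2\lesssim\eta a_2 .$$
Together with Step 1, (14) and Lemma B.2, this yields $a_1\lesssim H/\alpha+\eta a_1$ and $a_2\lesssim1+\eta a_2$. Hence $a_1\lesssim H/\alpha$ and $a_2\lesssim1$. Substituting these bounds into the same estimates proves (17).

*Step 3: decay at a fixed time.* By (10) and (13), both $\|\hat y\|_2$ and $|\hat\zeta|_2/(\alpha\sqrt\tau)$ are at most $CH(\alpha|1-w|)^{-1/2}$. Lemma B.4 gives $\|y_n\|_2^2\lesssim H^2\alpha^{-2}/(n+1)$.

For any fixed field $f$, stationarity implies
$$\sum_{j<n}\|G_{j+1,n}f(Z_j)\|_2^2\le a_1|f|_2^2\lesssim\frac H\alpha|f|_2^2 . \tag{18}$$
So Lemma B.4 applies, after rescaling, to $L_jf=G_{j+1,n}f(Z_j)$. It shows that the indices $j\ge\lfloor n/2\rfloor$ contribute at most $C\eta H^2\alpha^{-2}/(n+1)$ to $\|\mathcal G_n\zeta\|_2^2$. The other indices contribute at most
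$$\sum_{j<n/2}\frac{a_3}{n-j}|\zeta_j|_2^2\lesssim\frac{\eta a_3}{n+1}.$$
With Step 1, $a_3\lesssim H^2\alpha^{-2}+\eta a_3$. Hence $a_3\lesssim H^2\alpha^{-2}\le\alpha^{-4}$. None of these bounds depends on $N$. ∎

### C.4 Proof of Proposition 3.1

By (12),
$$\theta_k-\bar\theta_k-Y_k=\big(y_k(S_k)-T^ke_0\big)+\alpha(\mathcal G_k-\mathcal T_k)\xi+\mathcal G_k\zeta'+\mathcal G_k\zeta'' . \tag{19}$$
The last term has norm $O(\alpha\tau K)$ by Lemma C.2 and (16). We bound the other three for each part.

*Homogeneous part.* The first term is $O(\eta K)$ by (14). We have $\sum_j|\alpha\xi_j|_2^2\lesssim\eta K^2$, so (17) bounds the second by $O(\eta K)$. By (13) and Parseval, $\sum_j|\zeta_j'|_2^2\lesssim\eta^3K^2$, so (16) bounds the third by $O(\eta^{3/2}K)$.

*Forced part.* Now $|\hat q^0|_2\le K/|1-w|$. The first term is $O(\eta K\Lambda)$ by (13) and Lemma B.4. The field $\xi_j$ does not depend on $j$, and $|\alpha\xi_j|_2^2\lesssim\alpha^2\tau K^2$. The first bound in (17) therefore makes the second term $O(\eta K)$.

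For $\|\mathcal G_k\zeta'\|_2^2$, split the indices at $j+1=\alpha^4k$. By (13), (18) and Lemma B.4, the later indices contribute at most
$$C\,\frac H\alpha\,\eta^2\alpha^2\tau K^2\Lambda^2=C\eta^3K^2\Lambda^2 .$$
There are at most $\alpha^4k$ earlier indices. By (16) and the pointwise bound of Lemma B.4, each contributes at most $C\alpha^{-4}k^{-1}\eta^2\alpha^2\tau K^2\Lambda^2$. Altogether,
$$\|\theta_k-\bar\theta_k-Y_k\|_2\lesssim K\eta\Lambda . \tag{20}$$

*From $Y$ to $J$.* Define $h^0$ by $\hat h^0=\alpha w\mathcal N_w\hat g$. Its terms are centered, $h^0_0=0$, and $|h_j^0|_2\lesssim\alpha\tau K$. By the definition of $\zeta''$,
$$\alpha g_j+(h_j^0)^--(h^0_{j+1})^+=\alpha\xi_j+\zeta_j''.$$
Summation by parts gives
$$J_k-Y_k=h_k^0(S_k)+\mathcal T_k\zeta''-\alpha\sum_{j<k}T^{k-1-j}Ah_j^0(S_j).$$
The first two terms are $O(\alpha\tau K)$. For an orthonormal basis $(u_i)$,
$$\sum_n\sum_i\|T^nAu_i\|^2\le\frac H\alpha\sum_i|Au_i|^2\le\frac{4H}\alpha .$$
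Hence (6) bounds the squared norm of the third term by $C\eta(\alpha\tau K)^2$. Thus
$$\|J_k-Y_k\|_2\lesssim\alpha\tau K, \tag{21}$$
and (20) completes the proof. ∎

## D. Proof of the Gaussian coupling

We prove Proposition 3.2. We may assume that each $\omega_i$ takes finitely many values. The general case follows by conditioning the $f_i$ on increasing finite partitions, taking a weak limit of the couplings, and applying Fatou's lemma.

*Step 1: embedding one summand.* A centered, finitely supported law is a mixture of centered laws with affinely independent supports, since these are the extreme points of the corresponding polytope. Draw one such simplex. Run Brownian motion from $0$ in its affine hull until it reaches the boundary. Continue inside the face reached, and repeat until a vertex is hit.

This defines a bounded continuous martingale $M$. Barycentric coordinates are martingales, so $M_\infty$ has the required law. Moreover, $d\langle M\rangle_t=\Pi_t\,dt$, where $\Pi_t$ is an orthogonal projection whose range contains $M_\infty-M_t$. If the law is supported in the ball of radius $4\beta$, it follows that
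$$(M_\infty-M_t)(M_\infty-M_t)^\top\preceq64\beta^2\,\Pi_t . \tag{22}$$

*Step 2: embedding the sum.* Let $\mathcal F_0$ be generated by the $\omega_i$ with $i$ even. Put $X''=\mathbb E[X\mid\mathcal F_0]$ and $X'=X-X''$. Given $\mathcal F_0$, the vector $X'$ is a sum over odd $i$ of independent centered terms of norm at most $4\beta$. The conditional law of term $i$ depends only on $\omega_{i-1}$ and $\omega_{i+1}$.

Embed these terms with independent auxiliary randomness, and let $M$ now be the sum of the resulting martingales. We may identify $X'$ with $M_\infty$. The covariation rate of $M$ is $Q_t=\sum_i\Pi_t^i$. Put $\bar Q_t=\mathbb EQ_t$. The projections $\Pi^i_t$ and $\Pi_t^{i'}$ are independent when $|i-i'|>2$, so
$$\mathbb E|(Q_t-\bar Q_t)v|^2\le3\sum_i\mathbb E|\Pi^i_tv|^2=3\,v^\top\bar Q_tv . \tag{23}$$
By (22), the remaining covariance $V_t=\int_t^\infty\bar Q_u\,du$ satisfies $V_t\preceq64\beta^2\bar Q_t=-64\beta^2\dot V_t$. At $t_0=64\beta^2L$ we therefore have $V_{t_0}\preceq e^{-L}V_0$, where $V_0=\operatorname{Cov}X'\preceq V$.

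*Step 3: making the covariation deterministic.* Almost surely, the range of $Q_t$ lies in that of $\bar Q_t$. So the symmetric matrix
$$E_t=\int_0^\infty e^{-u\bar Q_t}(Q_t-\bar Q_t)e^{-u\bar Q_t}\,du$$
is well defined and solves $E_t\bar Q_t+\bar Q_tE_t=Q_t-\bar Q_t$. Consequently,
$$(I+E_t)\bar Q_t(I+E_t)=Q_t+E_t\bar Q_tE_t . \tag{24}$$
Since $\int_0^\infty\bar Q_te^{-2u\bar Q_t}du\preceq I/2$, Cauchy–Schwarz and (23) give
$$\mathbb E|\bar Q_t^{1/2}E_tv|^2\le\frac12\int_0^\infty\mathbb E|(Q_t-\bar Q_t)e^{-u\bar Q_t}v|^2du\le\frac34|v|^2 . \tag{25}$$

Let $W'$ be an independent Brownian motion. On $[0,t_0]$, the martingale $M+\int E\bar Q^{1/2}dW'$ has covariation rate (24). We use the following representation theorem (Ikeda and Watanabe, 1989, Theorem II.7.1′). A continuous square-integrable martingale with rate $\sigma\sigma^\top$, for predictable $\sigma$, equals $\int\sigma\,dW''$ for a Brownian motion $W''$ on an extension of the filtered space.

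Apply it with $\sigma=(I+E)\bar Q^{1/2}$, and continue $W''$ independently after $t_0$. Then $N'=\int_0^\infty\bar Q^{1/2}dW''$ has law $N(0,V_0)$ and is independent of $\mathcal F_0$. Also,
$$X'-N'=\int_0^{t_0}E\bar Q^{1/2}\,d(W''-W')+(M_\infty-M_{t_0})-\int_{t_0}^\infty\bar Q^{1/2}dW'' .$$
By (25), the second-moment matrix of this difference is at most $C(\beta^2LI+e^{-L}V)$.

*Step 4: the conditional mean.* The vector $X''$ is a sum over even $i$ of independent centered terms of norm at most $2\beta$. Steps 1–3, with no conditioning, couple it to $N''\sim N(0,\operatorname{Cov}X'')$ with the same error bound. Draw $N''$ from its conditional law given $X''$, using fresh randomness. Then $N''$ is independent of $N'$. Since $X'$ and $X''$ are uncorrelated, $X^{\rm g}=N'+N''$ has law $N(0,V)$ and satisfies the claim. ∎

## E. Proof of the strong approximation

We prove Theorem 3.3. Assume first that $S_0\sim\mu$. Put $m=\tau\lceil2\log_2(1/\alpha)\rceil\lesssim\tau\Lambda$. Fix a horizon $N$ divisible by $m$, and consider times $k\le N$.

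*Step 1: a surrogate with finite-range dependence.* We reduce to independent blocks, in the spirit of Berkes et al. (2014). Let $\omega_0,\omega_1,\dots$ be i.i.d. Each $\omega_i$ consists of a state $\sigma_i\sim\mu$ and, for every $s$, a trajectory $\pi_i(s)$ of $m$ transitions with rewards, distributed as the chain started at $s$. By maximal coupling, we arrange that each $\pi_i(s)$ ends at $\sigma_i$ with probability at least $1-\alpha^2$.

Build the true chain by starting block $0$ from an independent state with law $\mu$, and letting block $i$ be $\pi_i$ applied to the end of block $i-1$. Time zero is the start of block $1$. Let $(\tilde Z_j)$ be the sequence whose $i$-th block is $\pi_i(\sigma_{i-1})$. Then $\tilde Z_j\sim\nu$ and $\mathbb P(Z_j\ne\tilde Z_j)\le\alpha^2$. Define $\tilde J_k$ as $J_k$ with $\tilde Z$ in place of $Z$.

The triples $U_i=(\text{start of true block }i,\ \sigma_{i-1},\ \omega_i)$, $i\ge1$, form a stationary Markov chain. Given $U_i$, the triple $U_{i+2}$ equals $(\sigma_{i+1},\sigma_{i+1},\omega_{i+2})$ with probability at least $1-\alpha^2$. So this chain has mixing time at most two. Apply (6) across blocks and Cauchy–Schwarz within blocks:
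$$\|J_k-\tilde J_k\|_2^2\lesssim m\alpha^2K^2\sum_{j<k}\mathbb E\Big[\mathbf 1_{Z_j\ne\tilde Z_j}\big(\|T^{k-1-j}\phi(Z_j)\|^2+\|T^{k-1-j}\phi(\tilde Z_j)\|^2\big)\Big].$$
The law of $(Z_j,\tilde Z_j)$ depends only on $j$ modulo $m$. Within each residue class we may thus sum inside the expectation and use Lemma B.2. This gives
$$\|J_k-\tilde J_k\|_2^2\lesssim m^2\alpha^2K^2\cdot\alpha^2\cdot\frac H\alpha\le(\alpha mK)^2 . \tag{26}$$

*Step 2: a norm on noise sequences.* Let $(u_i,\lambda_i)$ be orthonormal eigenpairs of $\Sigma_\phi$. For a sequence $x$ of vectors, write $\check x_i(t)=\sum_je^{\mathrm ijt}u_i^\top x_j$, $|t|\le\pi$. Define a Euclidean norm on $(\mathbb R^d)^N$ by
$$|x|_\circ^2=\sum_i\int_{I_i}|\check x_i(t)|^2\frac{dt}{|t|},\qquad I_i=\{t:\alpha^2\lambda_i\le|t|\le\lambda_i\}.$$
The weight $1/|t|$ corresponds to the square-root factorization of the summation operator, familiar from private counting (Fichtenberger et al., 2023). Restricting it to the bands $I_i$ is what removes the horizon.

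Take $X=(g_j(\tilde Z_j))_{0\le j<N}$. A sequence with a single nonzero entry $v$ has squared norm $4\Lambda|v|^2$. Since $|g_j|\le4K$, the vector $X$ has the form required in Proposition 3.2, with $\beta=8mK\sqrt\Lambda$.

Entries of $X$ more than $2m$ apart are independent. Hence, for any square-summable sequence $(a_j)_{j\in\mathbb Z}$ in $\mathbb R^d$,
$$\operatorname{Var}\sum_{0\le j<N}a_j^\top X_j\lesssim mK^2\sum_j\|a_j\|^2\lesssim mK^2\sum_i\lambda_i\int_{-\pi}^{\pi}|\check a_i|^2dt . \tag{27}$$
The functional $\langle\cdot,y\rangle_\circ$ corresponds to $\check a_i=2\pi\mathbf 1_{I_i}\check y_i/|t|$. Since $\lambda_i/|t|\le\alpha^{-2}$ on $I_i$, (27) shows that the covariance of $X$ in this inner product is at most $CmK^2\alpha^{-2}I$.

Apply Proposition 3.2 with $L=2\Lambda$. We obtain a Gaussian sequence $X^{\rm g}$ with the covariance of $X$, such that $\varepsilon=X-X^{\rm g}$ satisfies
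$$\mathbb E\langle\varepsilon,y\rangle_\circ^2\lesssim\beta^2\Lambda\,|y|_\circ^2\qquad\text{for all }y. \tag{28}$$

*Step 3: filtering the coupling error.* Split any $\check a_i$ into its parts on $I_i$ and on $I_i^c$. Both parts correspond to real sequences, since $I_i$ is symmetric. By Cauchy–Schwarz, the first part defines a functional whose squared dual norm is at most $C\sum_i\int_{I_i}|t||\check a_i|^2dt$, so (28) applies to it. For the second part, use (27) for both $X$ and $X^{\rm g}$. Thus
$$\mathbb E\Big(\sum_{0\le j<N}a_j^\top\varepsilon_j\Big)^2\lesssim\beta^2\Lambda\sum_i\int_{I_i}|t||\check a_i|^2dt+mK^2\sum_i\lambda_i\int_{I_i^c}|\check a_i|^2dt . \tag{29}$$

Choose $a_j=\alpha(T^\top)^{k-1-j}\phi(s)$ for all integers $j<k$, and $a_j=0$ otherwise. By (11), averaging over $s\sim\mu$ gives
$$F_i(t):=\sum_s\mu(s)|\check a_i(t)|^2=\|\alpha\mathcal R_{e^{-\mathrm it}}u_i\|^2\lesssim H^2\min\Big\{\frac{\alpha^2\lambda_i}{t^2},\frac1{\lambda_i}\Big\}.$$
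Use the second bound for $|t|<\alpha^2\lambda_i$ and the first elsewhere:
$$\int_{I_i}|t|F_i\,dt\lesssim H^2\alpha^2\lambda_i\Lambda,\qquad \lambda_i\int_{I_i^c}F_i\,dt\lesssim H^2\alpha^2\lambda_i .$$
Let $J_k^{\rm g}=\alpha\sum_{j<k}T^{k-1-j}X_j^{\rm g}$. Since $\sum_i\lambda_i\le1$, (29) yields
$$\|\tilde J_k-J^{\rm g}_k\|_2^2\lesssim\alpha^2H^2m^2K^2\Lambda^3\lesssim K^2\eta^2\Lambda^5 . \tag{30}$$
The coupling was chosen in Step 2 and does not depend on $k$.

*Step 4: the Brownian motion.* Extend $X^{\rm g}$ to a centered Gaussian vector $(X^{\rm g},\xi^{\rm g})$ with the same covariance as $(X,(\xi_j(Z_j))_{j<N})$. The $\xi_j^{\rm g}$ are independent, with laws $N(0,\Gamma(\bar\theta_j))$. On an extension of the space, there is therefore a Brownian motion $W$ with
$$B(\bar\theta_j)(W_{(j+1)\alpha}-W_{j\alpha})=\sqrt\alpha\,\xi_j^{\rm g},\qquad j<N.$$
Put $Y_k^{\rm g}=\alpha\sum_{j<k}T^{k-1-j}\xi_j^{\rm g}$. Second moments of linear statistics depend only on covariances. So (21) and (26) give
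$$\|J_k^{\rm g}-Y_k^{\rm g}\|_2=\|\tilde J_k-Y_k\|_2\lesssim\alpha\tau K\Lambda . \tag{31}$$

*Step 5: the SDE.* Drive (2) by $W$. Its coefficients are affine, so it has a unique strong solution with locally bounded second moments, and
$$\Theta_t=\vartheta_t+\sqrt\alpha\int_0^te^{-A(t-u)}B(\Theta_u)\,dW_u .$$
Let $\varsigma^2$ be the supremum of $\operatorname{Var}(v^\top\Theta_u)$ over $|v|\le1$ and $u\le t$. For $\nu$-almost every $z$, we have $\mathbb E\,\delta_{\Theta_u}(z)^2\le4K^2+4\varsigma^2$. Itô's isometry, (7) and Lemma B.2 give $\varsigma^2\lesssim\eta(K^2+\varsigma^2)$. Hence $\varsigma^2\lesssim\eta K^2$. The second bound in (7) then gives
$$\mathbb E\big(v^\top(\Theta_t-\Theta^{\rm g}_t)\big)^2\lesssim\eta\varsigma^2\lesssim\eta^2K^2 .$$

By Lemma B.2, $|\vartheta_u-\bar\theta_{\lfloor u/\alpha\rfloor}|\lesssim\alpha HK$. In the integral defining $\Theta^{\rm g}_{k\alpha}$, first replace $B(\vartheta_u)$ by $B(\bar\theta_{\lfloor u/\alpha\rfloor})$. Then replace $e^{-A(k\alpha-u)}$ by $T^{k-1-\lfloor u/\alpha\rfloor}$. The result is $Y_k^{\rm g}$. By (7) and Lemma B.2, each replacement has mean-square error at most $C\alpha^3\tau H^3K^2$ in any unit direction. Taking $v=\phi(s)$ and averaging over $\mu$, we obtain
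$$\|\Theta_t-\Theta_t^{\rm g}\|_2\lesssim K\eta,\qquad \|\Theta^{\rm g}_{k\alpha}-\bar\theta_k-Y_k^{\rm g}\|_2\lesssim K\eta . \tag{32}$$

*Step 6: conclusion.* Proposition 3.1, (26) and (30)–(32) prove the bound in (4) for $k\le N$, for both $\Theta$ and $\Theta^{\rm g}$. The constant does not depend on $N$. As $N\to\infty$, the joint laws of $((\theta_k),\Theta,\Theta^{\rm g})$ have fixed marginals and so are tight. By Fatou's lemma, any weak limit satisfies the bound for every $k$.

For a general law of $S_0$, couple the chain with a stationary copy as in (8). Up to time $\kappa$, the two TD runs differ by at most $K\ell$ in Euclidean norm. Afterwards their difference is multiplied by $G_{\kappa,k}$. By (8) and (16), this adds at most $C\alpha\tau K$ to the error. ∎

## F. Proofs of the consequences

**Proof of Corollary 3.4.** Itô's isometry gives $\mathsf r_t=\|\Theta^{\rm g}_t-\theta^\star\|_2$. The first bound follows from Theorem 3.3 and the triangle inequality. By (7) and Lemma B.2, the integral term in $\mathsf r_t^2$ is at most $CK^2\eta$.

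For the other term, let $x_t=e^{-At}e_0$, which decays exponentially. Put
$$I_0=\int_0^\infty\|x_t\|^2dt,\qquad I_1=\int_0^\infty t|\dot x_t|^2dt,\qquad I_2=\int_0^\infty t^2\|\dot x_t\|^2dt .$$
Multiplying $\frac d{dt}|\dot x|^2\le-2\|\dot x\|^2/H$ by $t^2$ and integrating gives $I_2\le HI_1$. Since $|\dot x|^2=-\dot x^\top Ax$, we also have $I_1\le2\sqrt{I_0I_2}$. Hence $I_2\le4H^2I_0$, and
$$t\|x_t\|^2\le I_0+2\sqrt{I_0I_2}\le5HI_0\le3H^2|e_0|^2 .$$

The limit of $\mathsf r_t^2$ follows from dominated convergence and the formula $P_\phi=\int_0^\infty e^{-A^\top u}\Sigma_\phi e^{-Au}du$.

Finally, conditioning on the state path shows that $\Gamma(\theta^\star)\succeq\sigma^2\Sigma_\phi$. Since $A+A^\top\preceq4\Sigma_\phi$,
$$\operatorname{tr}\Sigma_\phi=\operatorname{tr}\big(P_\phi(A+A^\top)\big)\le4\operatorname{tr}(P_\phi\Sigma_\phi).$$
Together these give the lower bound on $\mathsf r_\infty^2$. ∎

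**Proof of Proposition 3.5.** In both examples $S_0\sim\mu$ and $\theta_0=\theta^\star=0$, so $\mathbb E\Theta_t=0$. By Jensen's inequality, it suffices to bound from below the norm of a limit point of the Cesàro averages of $\mathbb E\theta_k$. The TD iterates are bounded in both examples, so such limit points satisfy the stationary mean equations.

*Part 1.* Take $d$ states with indicator features. With probability $1/2$, the chain stays put and the reward is $1$. Otherwise it moves to a uniformly chosen other state and the reward is $-1$. Then $\tau\le2$ and $K=1$.

Let $x$ be the limiting mean of the coordinate at the current state, and let $y$ be that of the average of the other coordinates. The equations for the current coordinate and for the sum of the coordinates are
$$x-y=\alpha\big(1-(1-\gamma)x\big),\qquad x=\gamma\,\frac{x+y}2 .$$
Hence $x-y=\alpha/(1-\alpha\gamma/2)\ge\alpha$ and $x=-\gamma H(x-y)/2$. By symmetry, every coordinate has limiting mean
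$$\frac{x+(d-1)y}d=-(x-y)\Big(\frac{H-1}2+1-\frac1d\Big)\le-\frac{\alpha H}2 .$$
This proves both bounds.

*Part 2.* Take $\gamma=0$ and two states that switch with probability $(1-\rho)/2$, where $1/2\le\rho<1$. Then $\tau$ is comparable to $1/(1-\rho)$. Give the states features $1$ and $\frac12$, and rewards $\frac12$ and $-1$, so that $K=1$.

The limiting means $y_1,y_2$ of the iterate given the current state satisfy
$$y_1+\frac{y_2}4=0,\qquad y_1-y_2=\rho\Big(y_1-y_2-\alpha y_1+\frac{\alpha y_2}4+\alpha\Big).$$
The unconditional mean is therefore
$$\frac{y_1+y_2}2=-\frac32\cdot\frac{\alpha\rho}{5(1-\rho)+2\alpha\rho}.$$
When $\alpha\tau\le1$, its magnitude is at least $c\,\alpha\tau$. Here the value norm equals $\sqrt{5/8}$ times the absolute value, which proves the claim. ∎
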